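# How Hard is it to Explain Three Voters Using Boolean Attributes?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean attribute model (BAM) assigns attribute sets to voters and alternatives so that each voter shares more attributes with the alternatives she ranks higher. Anzinger, Chen, Hatschka, Sorge, and Temper (2026) proved that deciding whether $k$ attributes suffice is NP-complete. Their reduction uses unboundedly many voters with incomplete preferences. They solved the case of two voters and tentatively conjectured fixed-parameter tractability in the number of voters.

We show that the problem is NP-complete already for **three voters with complete preferences**. Unless P = NP, this refutes the conjecture, and the number three is best possible. The hardness is also tight with respect to approximation: for three voters, a model with at most **one** attribute more than the optimum can be computed in polynomial time. We further classify the problem for every fixed number $k$ of attributes and every fixed common length $\ell$ of the preference orders. It is NP-complete if $k\ge3$ and $2\le\ell\le k$, and polynomial-time solvable otherwise. Finally, the boundary between two and three voters persists when the voters' attribute sets are given.

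## 1 Introduction

Does it become easy to find the criteria behind a collection of rankings if only a few people were asked? Consider three reviewers who each rank all submissions to a competition. A simple explanation of their rankings would be a short checklist of yes/no properties, where each reviewer pays attention to some of the properties and orders the submissions by how many of these they satisfy.

Such an explanation is a *Boolean attribute model*. Anzinger et al. (2026) introduced the problem BAM of deciding whether a given profile has a model with $k$ attributes. They showed that BAM is NP-complete even if $k=3$ and every voter ranks two alternatives, and that it takes linear time for $k\le2$ or for two voters. They left three cases open:

- BAM parameterized by the number $n$ of voters, which they weakly conjectured to be fixed-parameter tractable (FPT);
- the same parameterization for BAM with Cares, where the voters' attributes are given;
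- BAM when all preference orders have length $k$.

**Our contribution.** We settle all three cases; see Table 1. Our main result is that BAM is NP-complete for three voters who rank all $m$ alternatives (Theorem 1). The hardness comes from parity. Three special alternatives force every attribute to matter to exactly two voters, so the three scores of any alternative have an even sum. Two of the voters can skip a limited number of score values, and choosing where to skip encodes Vertex Cover. The reduction also excludes running time $2^{o(m)}$ under the Exponential Time Hypothesis (ETH), which matches a simple algorithm for fixed $n$ (Proposition 1).

For three voters, parity is the only source of hardness. The relaxation that ignores it can be solved exactly in polynomial time, and one extra attribute repairs all parities (Theorem 3).

We also extend the hardness result of Anzinger et al. from $(k,\ell)=(3,2)$ to all pairs with $k\ge3$ and $2\le\ell\le k$ (Theorem 2).

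| Setting | Anzinger et al. (2026) | This paper |
|---|---|---|
| BAM, fixed $n$ | P for $n\le2$; otherwise open | NP-complete for all $n\ge3$, even with complete orders [T1] |
| Minimizing $k$, $n=3$ | not treated | optimum $+1$ in polynomial time [T3] |
| BAM, fixed $k$ and $\ell$ | reduction for $(3,2)$; $\ell=k\ge3$ open | NP-complete for all $k\ge3$, $2\le\ell\le k$ [T2] |
| BAM with Cares, fixed $n$ | open | NP-complete for $n\ge3$ [T4]; P for $n\le2$ [P2] |

*Table 1: Summary of results. Here $\ell$ is the common length of the preference orders.*

**Related work.** The model, the problems, and the idea of grouping attributes by the voters who care about them are taken from Anzinger et al. (2026). We know of no earlier hardness result for BAM with boundedly many voters or with complete preferences.

Hardness for few voters has been studied for rank aggregation (Dwork et al. 2001) and for majority-based rules (Bachmeier et al. 2019). Three-voter hardness was recently shown for Kemeny aggregation (Peters 2026; Madarasi 2026) and for recognizing majority digraphs (Brandt and Frank 2026). These results concern majority relations, which play no role here. Our intermediate problem counts parity changes along a sequence, and in this respect resembles the paint shop problem (Epping, Hochstättler, and Oertel 2004).

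Theorem 2 follows Anzinger et al. in reducing from graph coloring. It uses the connection between colorings and antichains known from arc colorings of digraphs (Harner and Entringer 1972; Poljak and Rödl 1981). The last step of Theorem 3 is the standard propagation algorithm for constraints closed under minimum; see Jeavons and Cooper (1995).

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Whenever the indices $i,j,r$ occur together, $\{i,j,r\}=[3]$. Results of Anzinger et al. are numbered as in their arXiv version.

**Preference profiles and BAMs.** A *profile* $\mathcal P$ has $m$ alternatives and voters $v_1,\dots,v_n$. Each voter $v_i$ has a strict linear order $\succ_i$ on a subset of the alternatives, whose size is the *length* of the order. The profile is *complete* if all orders have length $m$.

Let $\mathsf{AT}$ be a set of attributes. Let $\mathsf{has}$ and $\mathsf{cares}$ map alternatives and voters, respectively, to subsets of $\mathsf{AT}$. We abbreviate $C_i=\mathsf{cares}(v_i)$. The *score* of $c$ for $v_i$ is $s_i(c)=|\mathsf{has}(c)\cap C_i|$. The order of $v_i$ is *explained* if $a\succ_i b$ implies $s_i(a)>s_i(b)$. If all orders are explained and $|\mathsf{AT}|=k$, we have a *$k$-BAM*. Let $\mathrm{opt}(\mathcal P)$ be the least $k$ for which one exists. By adding unused attributes, we get one for every larger $k$.

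> **BAM**
> **Input:** A profile $\mathcal P$ and an integer $k\ge0$.
> **Question:** Does $\mathcal P$ have a $k$-BAM?

> **BAM with Cares**
> **Input:** A profile $\mathcal P$, a set $\mathsf{AT}$, and a function $\mathsf{cares}$.
> **Question:** Does some function $\mathsf{has}$ complete these to a BAM for $\mathcal P$?

We always have $\mathrm{opt}(\mathcal P)\le n(m-1)$, and both problems are in NP (Anzinger et al. 2026, Observation 1 and Lemma 3).

**Fundamental properties.** If $v_i$ ranks $c$, the *height* $h_i(c)$ is the number of alternatives that $v_i$ ranks below $c$. The *excess* is $e_i(c)=s_i(c)-h_i(c)$. Scores are integers between $0$ and $|C_i|$, which gives the following.

**Observation 1.** *The order of $v_i$ is explained if and only if $e_i$ is nondecreasing from the bottom of the order to its top. If it is explained and has length $\ell$, then $0\le e_i(c)\le |C_i|-(\ell-1)$ for all $c$ ranked by $v_i$.*

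Given $\mathsf{cares}$, an integer vector $s$ is *attainable* if some $H\subseteq\mathsf{AT}$ satisfies $|H\cap C_i|=s_i$ for all $i$.

**Lemma 1.** *For two voters, $(s_1,s_2)\in\mathbb Z^2$ is attainable if and only if $0\le s_i\le|C_i|$ and $s_i-s_j\le|C_i\setminus C_j|$ for $\{i,j\}=\{1,2\}$.*

*Proof.* Necessity is immediate. For sufficiency, take $t=\min(s_1,s_2,|C_1\cap C_2|)$ attributes from $C_1\cap C_2$, and $s_i-t$ attributes from each $C_i\setminus C_j$. Whichever term attains the minimum, the inequalities give $0\le s_i-t\le|C_i\setminus C_j|$. ∎

For three voters, call $\mathsf{cares}$ *$(k_1,k_2,k_3)$-triangular* if $\mathsf{AT}$ has a partition $A_1,A_2,A_3$ with $|A_i|=k_i$ and $C_i=\mathsf{AT}\setminus A_i$.

**Lemma 2.** *If $\mathsf{cares}$ is $(k_1,k_2,k_3)$-triangular, then $s\in\mathbb Z^3$ is attainable if and only if $s_1+s_2+s_3$ is even and*
$$0\le\lambda_i(s):=\tfrac12(s_j+s_r-s_i)\le k_i\qquad\text{for all }i\in[3].$$

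*Proof.* A set with $\lambda_i$ attributes from each $A_i$ has scores $s_i=\lambda_j+\lambda_r$. This linear system has the unique solution $\lambda_i=\lambda_i(s)$, which is integral exactly if $s_1+s_2+s_3$ is even. ∎

The next lemma shows how preferences can force this structure.

**Lemma 3.** *Let $k_1,k_2,k_3$ be positive integers with sum $k$. Consider a three-voter profile in which the order of $v_3$ has length $k_1+k_2+1$. Suppose that it has alternatives $f_1,f_2,f_3$ with*
$$h_i(f_i)=0\quad\text{and}\quad h_i(f_j)=k_j\qquad\text{for all }i\ne j.$$
*Then in every $k$-BAM, $\mathsf{cares}$ is $(k_1,k_2,k_3)$-triangular with $A_j=\mathsf{has}(f_j)$.*

*Proof.* Let $F_j=\mathsf{has}(f_j)$. For $i\ne j$,
$$k_j\le s_i(f_j)-s_i(f_i)=|C_i\cap(F_j\setminus F_i)|-|C_i\cap(F_i\setminus F_j)|\le|F_j\setminus F_i|.\tag{1}$$
For every ordering $i,j,r$ of $[3]$, the sets $F_j\setminus F_i$, $F_r\setminus F_j$, and $F_i\setminus F_r$ are pairwise disjoint. By (1), their sizes sum to at least $k$. Hence they partition $\mathsf{AT}$, and (1) holds with equality throughout. For all $i\ne j$, this gives
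$$|F_j\setminus F_i|=k_j,\qquad F_j\setminus F_i\subseteq C_i\setminus C_j.\tag{2}$$

The partition also shows that each attribute lies in exactly one or exactly two of $F_1,F_2,F_3$. Let $A_j$ consist of the attributes lying only in $F_j$, and let $B_j$ consist of those missing only from $F_j$. By (2), the attributes of $A_j$ are cared about by exactly the two voters other than $v_j$, and those of $B_j$ only by $v_j$.

Since $F_j\setminus F_i=A_j\cup B_i$, we have $|A_j|+|B_i|=k_j$ for all $i\ne j$. Thus $B_1,B_2,B_3$ have a common size $b$, and
$$|C_3|=|A_1|+|A_2|+|B_3|=k_1+k_2-b.$$
By Observation 1, $|C_3|\ge k_1+k_2$. Therefore $b=0$, which proves the lemma. ∎

## 3 BAM

We first prove the hardness results and then give algorithms that show how tight they are.

### General complexity

Our reduction for three voters passes through the following problem.

> **Parity Chains**
> **Input:** A set $X$ of items, a map $\pi\colon X\to\{0,1\}$, two sequences $L_1,L_2$ of items, each without repetitions, and even integers $0<\sigma_1<\sigma_2\le|X|$.
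> **Question:** Are there maps $g_i\colon X\to\{0,\dots,\sigma_i\}$, $i\in[2]$, such that $g_i$ is nondecreasing along $L_i$, is zero outside $L_i$, and $g_1(x)+g_2(x)\equiv\pi(x)$ for all $x\in X$?

Here and below, all congruences are modulo 2.

**Lemma 4.** *There is a polynomial-time reduction from Vertex Cover to Parity Chains that maps a graph $(U,E)$ to an instance with $O(|U|+|E|)$ items.*

*Proof.* Suppose we are asked for a vertex cover of size at most $\kappa$, where $\kappa\le|U|$ and $E\neq\emptyset$. By adding $O(|U|+|E|)$ isolated vertices, we may assume that $U=[p]$, where $p$ is even and $p>2|E|+2\kappa$. Set $\sigma_1=2|E|+2\kappa$ and $\sigma_2=p$.

**Items.** For each vertex $u$, create items $z_u,a_u,b_u$ with
$$\pi(z_u)\equiv u-1,\qquad\pi(a_u)\equiv u,\qquad\pi(b_u)=0.$$
For each edge $\varepsilon=\{u,w\}$ with $u<w$, create items $x_{u,\varepsilon},x_{w,\varepsilon},b_\varepsilon,b'_\varepsilon$ with
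$$\pi(x_{u,\varepsilon})\equiv u,\qquad\pi(x_{w,\varepsilon})\equiv w-1,\qquad\pi(b_\varepsilon)=1,\qquad\pi(b'_\varepsilon)=0.$$
Thus $|X|=3p+4|E|\ge\sigma_2$.

**Sequences.** The *group* of $u$ consists of the items $x_{u,\varepsilon}$ with $u\in\varepsilon$, in any order, followed by $z_u$.

- The sequence $L_2$ lists, for $u=1,\dots,p$, the group of $u$ followed by $a_u$.
- The sequence $L_1$ lists the segment $z_u,b_u$ for each vertex $u$. It then lists the segment $x_{u,\varepsilon},x_{w,\varepsilon},b_\varepsilon,b'_\varepsilon$ for each edge $\varepsilon=\{u,w\}$ with $u<w$.

**Correctness.** The items outside $L_1$ are $a_1,\dots,a_p$, so every solution has $g_2(a_u)\equiv u$. These $p$ values are nondecreasing, alternate in parity, start with an odd value, and are at most $p$. Hence $g_2(a_u)=u$. The possible maps $g_2$ are therefore obtained by setting
$$g_2(x)=u-1+t(x)\qquad\text{for }x\text{ in the group of }u,$$
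where $t(x)\in\{0,1\}$ and $t$ is nondecreasing within each group.

Such a map $t$ prescribes the parity of $g_1$ at each item of $L_1$. Write down these parities in order, with an extra $0$ in front. A suitable $g_1$ exists if and only if this string changes value at most $\sigma_1$ times. Indeed, each change forces an increase, and increasing by one at each change suffices.

Every segment of $L_1$ ends with parity $0$. Including the preceding $0$, a vertex segment and an edge segment read
$$0,\ t(z_u),\ 0\qquad\text{and}\qquad 0,\ 1-t(x_{u,\varepsilon}),\ t(x_{w,\varepsilon}),\ 1,\ 0.$$
The first has $2t(z_u)$ changes. The second has four changes if $t(x_{u,\varepsilon})=t(x_{w,\varepsilon})=0$, and two otherwise. Let $S=\{u: t(z_u)=1\}$, and let $E_0$ be the set of edges with four changes. Then $g_1$ exists if and only if $|S|+|E_0|\le\kappa$.

Suppose this inequality holds. Since $t(x_{u,\varepsilon})\le t(z_u)$, the set $S$ covers all edges outside $E_0$. Adding one endpoint of each edge in $E_0$ gives a vertex cover of size at most $\kappa$. Conversely, given such a cover, let $t$ be $1$ on the groups of its vertices and $0$ on all other groups. Then $S$ is the cover and $E_0=\emptyset$. ∎

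**Theorem 1.** *For every fixed $n\ge3$, BAM is NP-complete on complete profiles with $n$ voters. Under ETH, it cannot be solved on these profiles in time $2^{o(m)}$.*

*Proof.* Duplicating a voter does not change the answer, so we consider $n=3$. We reduce from an instance $(X,\pi,L_1,L_2,\sigma_1,\sigma_2)$ of Parity Chains. The excesses of the first two voters will play the roles of $g_1$ and $g_2$.

**Parameters.** Let $q=|X|$. Choose $\nu\in\{20q,20q+1\}$ with $\nu\equiv\sum_{x\in X}\pi(x)$. Set
$$N=2\nu+1,\qquad m=9N,\qquad\gamma=\tfrac12(m-1)=4N+\nu.$$
The *window* is the set of heights
$$I=\{4N,\dots,5N-1\}=\{\gamma-\nu,\dots,\gamma+\nu\}.$$
It contains $\nu$ odd and $\nu+1$ even numbers. Define
$$k_3=\gamma+\tfrac12(\sigma_1+\sigma_2),\qquad k_1=k_3-\sigma_1,\qquad k_2=k_3-\sigma_2,\qquad k=k_1+k_2+k_3.$$
Then $\gamma-q\le k_2<k_1<k_3\le\gamma+q$, so all $k_i$ lie in $I$. With $\sigma_3:=0$, we have
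$$k-k_i=m-1+\sigma_i\qquad\text{for all }i\in[3].\tag{3}$$

**Alternatives and preferences.** We specify the three orders by giving each alternative its height vector $(h_1,h_2,h_3)$. Each height in $\{0,\dots,m-1\}$ will be used exactly once in each order.

*Frame.* Create $f_1,f_2,f_3$ with $h_i(f_i)=0$ and $h_i(f_j)=k_j$ for $i\ne j$. They use two heights of the window in each order.

*Items.* Each $x\in X$ becomes an alternative. For $i\in[2]$, place the items of $L_i$, in their given order, at heights $k_3+1,\dots,k_3+|L_i|$ of order $i$. Place the other items at free heights of $I$ below $k_3$. In order 3, give each item a free height in $I$ such that
$$h_1(x)+h_2(x)+h_3(x)\equiv\pi(x).\tag{4}$$
Since $\nu\ge20q$, all these placements fit into $I$.

*Inner fillers.* Each order still has $N-q-2$ free heights in $I$. We combine them into height vectors with even sum, and create one alternative for each vector.

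To see that this is possible, let $o_i$ be the number of odd free heights of $I$ in order $i$. Then $\nu-q-2\le o_i\le\nu$. Summing all free heights in the three windows and using (4) gives
$$o_1+o_2+o_3\equiv3\sum_{h\in I}h-2k-\sum_{x\in X}\pi(x)\equiv\nu-\sum_{x\in X}\pi(x)\equiv0.$$
Hence $d_i=(o_j+o_r-o_i)/2$ is an integer. Moreover,
$$d_i\ge\tfrac12(\nu-2q-4)\ge0,\qquad d_1+d_2+d_3\le\tfrac32\nu\le N-q-2.$$
For each $i$, form $d_i$ vectors that are even in coordinate $i$ and odd in the other two. Let the remaining $N-q-2-d_1-d_2-d_3$ vectors be even in all coordinates. In order $i$, this asks for exactly $d_j+d_r=o_i$ odd heights, so it uses up exactly the free heights of $I$.

*Outer fillers.* Let
$$Q=\bigl\{(4t,4t,4t)+\delta:\ 0\le t<N,\ \ \delta\in\{(0,0,0),(1,1,2),(2,3,1),(3,2,3)\}\bigr\}.$$
In each coordinate, the vectors in $Q$ take every value in $\{0,\dots,4N-1\}$ once. For each nonzero $y\in Q$, create a *bottom filler* with height vector $y$. For each $y\in Q$, create a *top filler* with height vector $(m-1,m-1,m-1)-y$.

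This defines a complete profile $\mathcal P$ in polynomial time. We show that $\mathcal P$ has a $k$-BAM if and only if the Parity Chains instance has a solution.

**The "only if" part.** Consider a $k$-BAM. By (3), $m=k_1+k_2+1$, so Lemma 3 applies. In particular, $|C_i|=k-k_i$. By Observation 1 and (3), the excess $e_i$ is nondecreasing in the height and lies between $0$ and $\sigma_i$. Thus $e_3$ is identically zero.

For $i\in[2]$, Lemma 3 also gives $s_i(f_3)=k_3=h_i(f_3)$. Therefore $e_i$ vanishes at all heights up to $k_3$, and in particular on all items outside $L_i$. By Lemma 2 and (4), each item $x$ satisfies
$$0\equiv s_1(x)+s_2(x)+s_3(x)\equiv\pi(x)+e_1(x)+e_2(x).$$
So the restrictions of $e_1$ and $e_2$ to $X$ form a solution.

**The "if" part.** Let $(g_1,g_2)$ be a solution, and let $\mathsf{cares}$ be $(k_1,k_2,k_3)$-triangular. Set $e_3=0$, and for $i\in[2]$ set
$$e_i(c)=\begin{cases}0&\text{if }h_i(c)\le k_3,\\ g_i(c)&\text{if }c\in L_i,\\ \sigma_i&\text{if }h_i(c)>k_3+|L_i|.\end{cases}$$
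These functions are nondecreasing in the height, and $e_i$ agrees with $g_i$ on $X$ for $i\in[2]$. By Observation 1, it suffices to show that $s(c)=h(c)+e(c)$ is attainable for every alternative $c$.

- The alternative $f_j$ has excess zero, and $A_j$ attains its height vector.
- A bottom filler has $s(c)=y\in Q$. The vector $(\lambda_1(y),\lambda_2(y),\lambda_3(y))$ equals $(2t,2t,2t)$ plus one of $(0,0,0)$, $(1,1,0)$, $(1,0,2)$, $(1,2,1)$. Its entries are integers in $[0,2N]$. Since $k_i\ge4N$, every $y\in Q$ is attainable by Lemma 2.
- A top filler has $s_i(c)=m-1+\sigma_i-y_i=|C_i|-y_i$ for some $y\in Q$. The complement of a set attaining $y$ attains this vector.
- For an item or an inner filler, the sum of the scores is even. For items, this follows from (4). For inner fillers, the height sum is even and each excess is $0$ or the even number $\sigma_i$. All three scores lie in $[4N,5N-1+q]\subseteq[4N,6N]$. Hence $N\le\lambda_i(s(c))\le4N\le k_i$, and Lemma 2 applies.

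This proves NP-hardness. Combined with Lemma 4, the construction turns a graph $(U,E)$ into a profile with $m=O(|U|+|E|)$. Under ETH, Vertex Cover has no $2^{o(|U|+|E|)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001), which gives the second statement. ∎

Next we let the number of voters grow, and instead fix the number of attributes and the length of the orders.

**Theorem 2.** *Fix positive integers $k$ and $\ell$. On profiles whose orders all have length exactly $\ell$, deciding whether a $k$-BAM exists is NP-complete if $k\ge3$ and $2\le\ell\le k$. In all other cases it is polynomial-time solvable.*

*Proof.* An order of length one is always explained, and an order of length greater than $k+1$ never is. The cases $k\le2$ and $\ell=k+1$ are polynomial-time solvable by Theorem 2 and Proposition 1 of Anzinger et al. (2026).

Now let $k\ge3$ and $2\le\ell\le k$. Set $\rho=\max(\ell-1,\lfloor k/2\rfloor)$. Since $1\le\rho\le k-1$, we have $\binom k\rho\ge3$. Deciding whether a graph has a proper coloring with $\binom k\rho$ colors is therefore NP-complete (Garey and Johnson 1979). We identify the colors with the $\rho$-element subsets of $[k]$. Let $G$ be a graph without isolated vertices.

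**Alternatives and preferences.** Create an alternative $c_u$ for each vertex $u$. For each ordered pair $(u,w)$ of adjacent vertices, create a voter with order
$$c_u\succ c_w\succ d^{u,w}_{\ell-2}\succ\dots\succ d^{u,w}_1,$$
where the $\ell-2$ dummy alternatives are ranked by this voter only.

**Correctness.** Given a proper coloring, let $\mathsf{has}(c_u)$ be the color of $u$. For the voter $(u,w)$, pick $\alpha\in\mathsf{has}(c_w)\setminus\mathsf{has}(c_u)$ and let her care about $[k]\setminus\{\alpha\}$. Her scores for $c_u$ and $c_w$ are $\rho$ and $\rho-1\ge\ell-2$. Giving $d^{u,w}_j$ exactly $j-1$ of her attributes explains her order.

Conversely, consider a $k$-BAM with attribute set $[k]$. Each $c_u$ is at the top of some order, so $|\mathsf{has}(c_u)|\ge\ell-1$. If $u$ and $w$ are adjacent, then each of $c_u,c_w$ is preferred to the other by some voter. Hence neither of their attribute sets contains the other.

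The subsets of $[k]$ can be partitioned into inclusion chains, each of which has one set of every size $j,j+1,\dots,k-j$ for some $j\le k/2$ (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk 1951). For the chain containing $\mathsf{has}(c_u)$, we have $k-j\ge\ell-1$, and thus $j\le\rho\le k-j$. Color $u$ with the $\rho$-element set of this chain. Adjacent vertices use different chains, so the coloring is proper. ∎

**Remark.** A recent preprint of Fei, Minzer, and Wang (2026, Corollary 1.7) shows that, for every constant $t\ge3$, it is NP-hard to distinguish 3-colorable graphs from graphs that are not $t$-colorable. In the construction above, a $K$-BAM gives a proper coloring with $2^K$ colors. Given their result, it is thus NP-hard to distinguish $\mathrm{opt}(\mathcal P)\le k$ from $\mathrm{opt}(\mathcal P)>K$ for all fixed $K\ge k\ge3$ and $2\le\ell\le k$. None of our theorems depends on this remark.

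### Tractability results

We start with an algorithm matching the ETH bound of Theorem 1.

**Proposition 1.** *BAM can be solved in time $2^{O(nk)}\cdot|\mathcal P|^{O(1)}$. For fixed $n$, it can be solved in time $2^{O(m)}$.*

*Proof.* The case $k=0$ is trivial. Otherwise, try all $2^{nk}$ functions $\mathsf{cares}$. For each voter, also try every subset of $\{0,\dots,k\}$ whose size is the length of her order as her set of scores. This determines the score of every alternative she ranks. The alternatives can then be checked independently, by trying $2^k$ attribute sets for each. The second statement follows because we can accept whenever $k\ge n(m-1)$. ∎

For three voters, the hardness concerns only the last attribute.

**Theorem 3.** *Given a profile $\mathcal P$ with three voters and possibly incomplete orders, one can compute in polynomial time a BAM with at most $\mathrm{opt}(\mathcal P)+1$ attributes.*

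*Proof.* We allow alternatives to have fractions of attributes, but keep their scores integral. We show that one extra attribute removes all fractions, and then solve the relaxed problem exactly.

**Relaxed models.** The *type* of an attribute is the set $T\subseteq[3]$ of indices of the voters who care about it. Only nonempty types matter. A *relaxed model* consists of integers $M_T\ge0$ and real numbers $\lambda_T(c)\in[0,M_T]$, for all nonempty $T$ and all alternatives $c$. We require that, on the alternatives ranked by $v_i$, the scores
$$s_i(c)=\sum_{T\ni i}\lambda_T(c)$$
are integers and strictly increase with the height. The *size* of the model is $|M|=\sum_TM_T$. Let $k^*$ be the minimum size. Counting the attributes of each type in a BAM shows that $k^*\le\mathrm{opt}(\mathcal P)\le3m$.

We write $M_i$ for $M_{\{i\}}$ and $M_{ij}$ for $M_{\{i,j\}}$. Let $W_i=\sum_{T\ni i}M_T$ and $\bar s_i=W_i-s_i$, and let $\mathbf 1_T$ be the indicator vector of $T$.

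**Claim 1.** *Fix $M$ and an alternative $c$. Integers $s_i$, one for each voter ranking $c$, arise from numbers $\lambda_T\in[0,M_T]$ if and only if they satisfy all those inequalities below that involve only these voters:*
$$\begin{aligned}
&\text{(a)}\quad 0\le s_i\le W_i, &\qquad&\text{(b)}\quad s_i-s_j\le M_i+M_{ir},\\
&\text{(c)}\quad s_i\le s_j+s_r+M_i, &&\text{(d)}\quad \bar s_i\le\bar s_j+\bar s_r+M_i.
\end{aligned}$$

*Proof.* Necessity of (a)–(c) follows by expanding the scores. Inequality (d) is (c) applied to the numbers $M_T-\lambda_T$. If at most two voters rank $c$, sufficiency follows from Lemma 1.

Otherwise, we must show that $s$ lies in the polytope $Z=\{\sum_T\lambda_T\mathbf 1_T: 0\le\lambda_T\le M_T\}$. By separation, this is equivalent to
$$\langle w,s\rangle\le\sum_TM_T\max(0,\langle w,\mathbf 1_T\rangle)\qquad\text{for all }w\in\mathbb R^3.\tag{5}$$
The seven planes $\langle w,\mathbf 1_T\rangle=0$ cut $\mathbb R^3$ into pointed cones. Both sides of (5) are linear on each cone, so it suffices to check the extreme rays. Each such ray is orthogonal to two different vectors $\mathbf 1_T$. Up to sign and permutation of coordinates, it is therefore spanned by $(1,0,0)$, $(1,-1,0)$, or $(1,-1,-1)$. For these directions, (5) gives exactly (a)–(d). ⋄

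**Claim 2.** *From $M$ and the scores of a relaxed model with $|M|\le3m$, one can compute a BAM with $|M|+1$ attributes in polynomial time.*

*Proof.* Create $M_T$ attributes of each type $T$, and one extra attribute of type $[3]$. We show that the scores of each alternative $c$ are attained by some attribute set. If at most two voters rank $c$, this follows from Claim 1 and Lemma 1.

Otherwise, take a vertex $\lambda$ of the nonempty polytope
$$\Bigl\{\lambda:\ 0\le\lambda_T\le M_T,\ \ \sum_T\lambda_T\mathbf 1_T=s(c)\Bigr\}.$$
The vectors $\mathbf 1_T$ with $0<\lambda_T<M_T$ are linearly independent, and all other $\lambda_T$ are integers. Extend these vectors by unit vectors to a basis of $\mathbb R^3$.

If the basis contains a unit vector, its determinant is, up to sign, a nonzero $2\times2$ determinant with entries in $\{0,1\}$. So it is $\pm1$. If the basis consists of $(1,1,1)$ and two vectors with two ones each, subtracting one of the latter from $(1,1,1)$ reduces to the previous case. In both cases $\lambda$ is integral.

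In the remaining case, the basis consists of the three vectors with $|T|=2$. Any two of their coefficients sum to an integer. So these coefficients are all integers, or all have fractional part $1/2$. In the second case, rounding them down lowers the score vector by $(1,1,1)$, and the extra attribute restores it.

A suitable set can be found by trying all of the polynomially many choices for the number of attributes of each type. ⋄

Let $\mu_i=\max(M_{ij},M_{ir})$. Call an integer $z\in[0,W_i]$ *central* for $v_i$ if $W_i-\mu_i<z<\mu_i$. Otherwise, call it *low* if $z\le W_i/2$, and *high* if $z>W_i/2$. The low, central, and high values form three consecutive, possibly empty, intervals. By the definitions,
$$z\text{ low}\ \Rightarrow\ W_i-z\ge\mu_i,\qquad\qquad z\text{ high}\ \Rightarrow\ z\ge\mu_i.\tag{6}$$

**Claim 3.** *There is a relaxed model of size $k^*$ in which, for each $i$, every value central for $v_i$ is the score $s_i(c)$ of an alternative $c$ ranked by $v_i$.*

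*Proof.* Among the relaxed models of size $k^*$, take one minimizing $W_1+W_2+W_3$. Suppose that $v_i$ does not use the central value $z$. Choose $T=\{i,j\}$ with $M_T=\mu_i$, so that $W_i-M_T<z<M_T$.

Decrease $M_T$ by one and increase $M_j$ by one. For each alternative $c$, move an amount $\delta(c)\in[0,1]$ from $\lambda_T(c)$ to $\lambda_{\{j\}}(c)$ as follows, where all quantities refer to the old model.

- If $v_i$ ranks $c$ and $s_i(c)>z$, let $\delta(c)=1$. This is possible since $\lambda_T(c)\ge s_i(c)-(W_i-M_T)\ge1$.
- If $v_i$ ranks $c$ and $s_i(c)<z$, let $\delta(c)=0$. Here $\lambda_T(c)\le s_i(c)\le M_T-1$.
- If $v_i$ does not rank $c$, let $\delta(c)=\min(1,\lambda_T(c))$.

All new amounts respect the new bounds. The scores of $v_j$ and $v_r$ do not change. Among the alternatives ranked by $v_i$, exactly those with score above $z$ lose one point. Since $z$ was unused, her order is still explained. We obtain a relaxed model of the same size with smaller $W_1+W_2+W_3$, a contradiction. ⋄

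**Computing an optimal relaxed model.** Try all $M$ with $|M|\le3m$. For each voter, also try every possible number of alternatives with a low score. These alternatives form the bottom of her order. Assign all central values, in increasing order, to the next alternatives, and require the remaining ones to have high scores. Discard the choice if the order is too short or a required range is empty. There are polynomially many choices.

For each choice, we look for integer scores in the prescribed ranges that satisfy (b)–(d) and increase along the orders. By Claim 1, every solution yields a relaxed model. By Claim 3, some choice with $|M|=k^*$ has a solution.

Central scores are now constants. Replace each low score $s$ by the variable $t=-s$ and each high score $s$ by the variable $t=s$. Write each inequality with the variables on the left of "$\le$". We claim that, after removing redundant inequalities, each one has at most one negative coefficient.

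- An order constraint between two low scores or two high scores has one negative coefficient. All other order constraints follow from the prescribed ranges and central values.
- Inequality (b) has two negative coefficients only if $s_i$ is low and $s_j$ is high. It then follows from the ranges, because $s_i-s_j\le(W_i-W_j)/2\le M_i+M_{ir}$.
- If $s_j$ is high, then (c) follows from (b) and (6), because $s_i-s_r\le M_i+M_{ij}\le M_i+s_j$. The same argument applies if $s_r$ is high. Otherwise only $s_i$ can contribute a negative coefficient.
- Inequality (b) for $s_r-s_i$ is equivalent to $\bar s_i-\bar s_r\le M_i+M_{ij}$. If $s_j$ is low, then $\bar s_j\ge M_{ij}$ by (6), so (d) follows. The same argument applies if $s_r$ is low. Otherwise only $s_i$ can contribute a negative coefficient.

We solve such a system by propagation. Start with each variable at the lower end of its range. While some inequality is violated, increase its variable with a negative coefficient by one. Reject if there is no such variable or if it leaves its range. By induction, the current vector is coordinatewise at most every integer solution, so rejection is correct. Each range has $O(m)$ values, so the process takes polynomial time.

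The smallest size found is $k^*$. Claim 2 then yields a BAM with $k^*+1\le\mathrm{opt}(\mathcal P)+1$ attributes. ∎

## 4 BAM with Cares

When the voters' attributes are part of the input, the boundary again lies between two and three voters.

### General complexity

**Theorem 4.** *For every fixed $n\ge3$, BAM with Cares is NP-complete on complete profiles with $n$ voters.*

*Proof.* Use the profile from Theorem 1 together with a $(k_1,k_2,k_3)$-triangular function $\mathsf{cares}$. The "if" part of that proof constructs a model with this function, and the "only if" part applies to every $k$-BAM. For $n>3$, duplicate a voter together with her attribute set. ∎

### Tractability results

**Proposition 2.** *For $n\le2$, BAM with Cares is polynomial-time solvable.*

*Proof.* Introduce an integer variable $s_i(c)$ whenever $v_i$ ranks $c$. Require $s_i(a)-s_i(b)\ge1$ whenever $a\succ_i b$. By Lemma 1, attainability is expressed by integer bounds on single variables and on differences of two variables. The result is a system of difference constraints with integer bounds, which can be solved over the integers by a shortest-path computation. ∎

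## 5 Conclusion and Open Questions

Both BAM and BAM with Cares are polynomial-time solvable for two voters and NP-complete for three, even with complete preferences. Unless P = NP, neither is FPT in the number of voters, and the additive error of one in Theorem 3 cannot be removed.

Two questions remain. What is the smallest additive error achievable in polynomial time for each fixed $n\ge4$? Our algorithm relies on the inequalities of Claim 1, which are specific to three voters. Also, does hardness for three voters persist on restricted domains, such as single-peaked profiles?
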